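# Travelling Waves in Mean-Variance Portfolio Selection with No-Shorting Constraints and an Unhedgeable Cash Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhou and Lim solved the no-shorting mean-variance problem with two Riccati equations, joined along a switching curve that optimal wealth never crosses. We ask where this curve goes when an unhedgeable cash flow can push wealth across it. The market coefficients are constant and the discounted cash flow is an arithmetic Brownian motion. If the cash flow is independent of the stocks, the curve becomes a travelling front with exactly the speed and the 3/2 logarithmic delay of the Fisher–KPP equation. Its position is the expected gain of the minimum-variance portfolio, and the rescaled efficient frontier converges to the integral of an explicit wave. Correlated cash flows are treated under a structural condition, which holds whenever the tangency portfolio has no short position. The speed is then the value of a static portfolio problem. Unless the solution of that problem is a corner portfolio, we locate the front up to a convergent remainder. The logarithmic coefficient can be any number from 3/2 to 3. With one stock it jumps from 3/2 to 3 as the correlation falls through $-1/\sqrt2$.

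**Keywords:** mean-variance portfolio selection, short-selling prohibition, unhedgeable risk, HJB equation, travelling wave, Bramson correction

**AMS subject classifications.** 91G10, 93E20, 35C07

## 1 Introduction

The mean-variance model of Markowitz [15] was solved in continuous time by Zhou and Li [19] through stochastic linear-quadratic (LQ) control. Li, Zhou and Lim [14] then prohibited short sales. With constant coefficients and discounted amounts, their value function is
$$\tfrac12(y^+)^2+\tfrac12e^{-k\tau}(y^-)^2 .$$
Here $y$ is wealth minus a target, $\tau$ is the time to go, and $k$ is the largest squared Sharpe ratio of a long-only portfolio. The two pieces come from two Riccati equations and meet on the switching curve $y=0$. They do not interact, because all risk vanishes on that curve.

Hu and Zhou [10] extended this structure to random coefficients, and Czichowsky and Schweizer [6] to semimartingales. It rests on homogeneity in $y$, which an exogenous random cash flow destroys. Without constraints such a cash flow can be handled explicitly; see Xie, Li and Wang [18]. With constraints, existence and duality results are available (Labbé and Heunis [12], Czichowsky and Schweizer [5]). Recently Miao and Bai [16] established regularity and threshold curves on a fixed horizon, for a bounded scalar control and a single Brownian motion. To our knowledge, the effect of unhedgeable risk on the position of the curve of [14] has not been studied.

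The purpose of this paper is to determine that effect. Suppose first that the cash flow is independent of the stocks and has constant discounted volatility $\varepsilon$. We prove that the curve moves to $y=-s(\tau)$, where
$$s(\tau)=\varepsilon\sqrt{2k}\,\tau-\frac32\,\frac{\varepsilon}{\sqrt{2k}}\log\tau+s_\infty+o(1),\qquad \tau\to\infty. \tag{1}$$
Apart from the constant, this is Bramson's formula [2] for the front of the Fisher–KPP equation $f_\tau=\frac12\varepsilon^2f_{yy}+kf(1-f)$ [7, 11]. The gap between the two Riccati equations plays the role of the reproduction rate.

The number $s(T)$ is also the expected gain of the minimum-variance portfolio with horizon $T$. An investor who cares only about variance thus earns a premium that grows linearly in $T$. The premium is zero if either the constraint or the cash flow is removed.

For correlated cash flows, under Assumptions 2.1 and 2.2 below, the factor $3/2$ becomes $3/(2-k_F/k)$. Here $k_F\in[0,k]$ is the squared Sharpe ratio of the stocks selected by a static problem. This departure from $3/2$ goes in the opposite direction to the known reduction at the transition from pulled to pushed fronts [8, 1].

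Our equation is quasilinear, has no saturation, and has an unbounded, sign-changing wave. It is therefore not covered by [2], or by the free boundary results of Berestycki, Penington and Tough [1]. We do borrow several ideas:

- Monotonicity of the slope at a fixed level goes back to [11].
- Comparison with the Dirichlet heat equation, and matching at the diffusive scale, come from [9, 17].
- Inverting the marginal value is the usual Legendre transform. It is used in [16] to prove monotonicity of the feedback.

Section 2 formulates the problem. Section 3 solves the Hamilton–Jacobi–Bellman (HJB) equation and finds the shape and position of the front. Section 4 derives the efficient strategies and frontier. Examples are given in Section 5, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

The transpose is denoted by $\top$, and a prime denotes a derivative. We write $x^\pm=\max(\pm x,0)$. The constant $C$ may change from line to line. The underlying filtration is generated by an $m$-dimensional Brownian motion $W$ and an independent scalar Brownian motion $W^0$.

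### 2.2 Problem Formulation

There are a bond with constant rate $r$ and $m$ stocks with constant appreciation rates $b_i>r$ and a constant invertible volatility matrix $\sigma$. Put $B=(b-r\mathbf 1)^\top$ and $\theta=\sigma^{-1}B^\top$. As in [14], let $\bar\pi$ minimize $\|\sigma^{-1}\pi+\theta\|$ over $\pi\in\mathbb R^m_+$, and set
$$\bar\theta=\sigma^{-1}\bar\pi+\theta,\qquad k=\|\bar\theta\|^2 .$$

All amounts are discounted. A portfolio $u$ is admissible if it is progressively measurable, square integrable and $\mathbb R_+^m$-valued. Wealth follows
$$dX=Bu\,dt+(\sigma^\top u+\eta)^\top dW+\varepsilon\,dW^0,\qquad X(0)=X_0, \tag{2}$$
with constants $\eta\in\mathbb R^m$ and $\varepsilon>0$. Thus the nominal size of the cash flow grows at rate $r$. For $r=0$ this is the usual diffusion model of an insurer's surplus [3]. A deterministic drift in the cash flow would only shift the mean, and is omitted.

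The mean-variance problem with expected gain $d$ is
$$\mathcal V_T(d)=\inf\{\operatorname{Var}X(T):\ u\text{ admissible},\ \mathbb EX(T)=X_0+d\}. \tag{3}$$
The associated LQ problem has value function
$$v(\tau,y)=\inf_u\tfrac12\mathbb E\,[y+X(\tau)-X_0]^2. \tag{4}$$

### 2.3 Two Static Problems

Let $S(u)=(\varepsilon^2+\|\sigma^\top u+\eta\|^2)^{1/2}$. For $\rho\in\mathbb R$, let $\hat u(\rho)$ be the minimizer in
$$h(\rho)=\min_{u\ge0}\{\rho Bu+\tfrac12S(u)^2\}.$$
By Lemma A.1 in the Appendix, $\hat u$ is continuous and piecewise affine. We call its finitely many breakpoints *corners*. Between corners the set $F$ of stocks held is fixed, and
$$h''=-k_F,\qquad k_F:=B_F\,[(\sigma\sigma^\top)_{FF}]^{-1}B_F^\top\quad(k_\emptyset=0).$$
Define
$$A(\rho)=S(\hat u(\rho))^2=2(h(\rho)-\rho h'(\rho)),\qquad N(\rho)=h'(\rho)+k\rho .$$
By the same lemma, $A\ge\varepsilon^2$ is bounded on $[0,\infty)$, $A(\rho)\sim k\rho^2$ as $\rho\to-\infty$, and $N$ equals a constant $N_0$ near $-\infty$. The following is assumed throughout.

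**Assumption 2.1** $N$ is nondecreasing. Equivalently, $k_F\le k$ on every piece.

**Remark 2.1** The assumption holds in every market when $\eta=0$. It holds for every $\eta$ when $(\sigma\sigma^\top)^{-1}B^\top\ge0$, in particular when $m=1$. See Lemma A.1.

The second static problem is
$$c=\min_{u\ge0}\{Bu+\sqrt{2k}\,S(u)\}. \tag{5}$$
Let $u_*$ be its unique minimizer, and put
$$\rho_*=S(u_*)/\sqrt{2k},\qquad\lambda=1/\rho_*,\qquad\Delta(\rho)=h(\rho)+k\rho^2-c\rho .$$
Minimize $Bu+S(u)^2/(2\rho)+k\rho$ over $u\geq 0$ and $\rho>0$ in both orders. This shows that $u_*=\hat u(\rho_*)$ and $\Delta(\rho_*)=\Delta'(\rho_*)=0$. Since $\Delta''\ge k$ a.e., we obtain
$$\Delta(\rho)\ge\tfrac k2(\rho-\rho_*)^2,\qquad c-N(\rho_*)=k\rho_*,\qquad A_*:=A(\rho_*)=2k\rho_*^2. \tag{6}$$

The next assumption is needed only for the logarithmic expansion.

**Assumption 2.2** $\rho_*$ is not a corner.

When it holds, we take $F$ to be the set of stocks held in $u_*$ and define
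$$\beta=1-\frac{k_F}{2k}\in[\tfrac12,1],\qquad\gamma=\frac{3\rho_*}{2\beta}.$$

## 3 The Constrained LQ Problem with Additive Noise

### 3.1 Hamilton–Jacobi–Bellman Equation

The HJB equation of (4) is
$$v_\tau=H(v_y,v_{yy}),\qquad v(0,y)=\tfrac12y^2,\qquad H(\omega,P):=P\,h(\omega/P)\quad(P>0). \tag{7}$$
Note that $H_\omega=h'(\omega/P)$ and $H_P=\frac12A(\omega/P)$. The function $w=e^{k\tau}v_y$ should therefore solve
$$w_\tau=\partial_yH(w,w_y)+kw=\tfrac12A(w/w_y)\,w_{yy}+N(w/w_y)\,w_y,\qquad w(0,y)=y. \tag{8}$$
Lemma A.2 provides a solution $w\in C^{1,2}([0,\infty)\times\mathbb R)$ with
$$1\le w_y\le e^{k\tau},\qquad w\ge y+N_0\tau. \tag{9}$$

The function
$$e^{-k\tau}\int_0^yw(\tau,z)\,dz+\int_0^\tau e^{-kt}H(w,w_y)(t,0)\,dt$$
is then a classical solution of (7) with quadratic growth. Apply Itô's formula to it along $y+X(t)-X_0$. Localization is justified by $\mathbb E\sup_{t\le T}X(t)^2<\infty$. It follows that this function bounds every cost from below, with equality exactly for the feedback $\hat u(w/w_y)$. By (9) this feedback is locally Lipschitz in $y$ and has linear growth, so it generates an admissible portfolio. We have proved the following.

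**Theorem 3.1** *The value function is a classical solution of (7), with $v_y=e^{-k\tau}w$. The unique optimal control is given by the feedback $\hat u(w/w_y)$.*

By (9), $w(\tau,\cdot)$ has a single zero $-s(\tau)$, and $s$ is $C^1$. We call $y=-s(\tau)$ the *front*. If $\eta=0$, stocks are held exactly when $y<-s(\tau)$, so the front is the switching curve.

### 3.2 Convergence to a Travelling Wave

We first construct the wave. Let
$$R'=\frac{2\Delta(R)}{A(R)},\quad R(0)=0,\qquad\phi(z)=R(z)\exp\int_{-\infty}^z\frac{2(c-N(R(x)))}{A(R(x))}\,dx. \tag{10}$$
The function $R$ increases from $-\infty$ to $\rho_*$, and $R'\to1$ at $-\infty$. Hence the integral converges.

The identity $2\Delta=A-2\rho(c-N)$ shows that $\phi'$ equals the exponential factor in (10). Thus $R=\phi/\phi'$, and $\phi(y+c\tau)$ solves the differential equation in (8). By (6) and Assumption 2.1 the integrand is positive. The slope $P_*=\phi'\circ\phi^{-1}$ therefore satisfies
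$$P_*\ge1,\qquad P_*(-\infty)=1,\qquad\lim_{\omega\to\infty}P_*(\omega)/\omega=\lambda. \tag{11}$$

Let $Y(\tau,\cdot)$ be the inverse of $w(\tau,\cdot)$, and let $U=Y_\omega=1/w_y$. From (8),
$$Y_\tau=-\partial_\omega [H(\omega,1/U)]-k\omega U=\frac{A(\omega U)}{2U^2}U_\omega-N(\omega U). \tag{12}$$
Hence, in distributions,
$$U_\tau=-\partial_{\omega\omega}[H(\omega,1/U)]-k\,\partial_\omega(\omega U). \tag{13}$$

**Lemma 3.1** *Let $U_1,U_2$ solve (13) on $[0,T]\times\mathbb R$. Suppose that $U_i$ and $\partial_\omega U_i$ are continuous and that $C^{-1}(1+|\omega|)^{-1}\le U_i\le C$. If $U_1\le U_2$ at $\tau=0$, then $U_1\le U_2$ everywhere.*

*Proof.* The difference $Z=U_1-U_2$ solves $Z_\tau=(\alpha Z)_{\omega\omega}-k(\omega Z)_\omega$, where $\alpha$ is the average of $A(\omega U)/(2U^2)$ over $U$ between $U_1$ and $U_2$. Thus $\alpha$ is continuous and locally Lipschitz in $\omega$, and $0<\alpha\le C(1+\omega^2)$. Consequently $Z^+$ is a weak subsolution.

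Test with $\chi_n=(1+\omega^2)^{-1}\chi(\omega/n)$, where $\chi$ is a standard cutoff. Uniformly in $n$,
$$(1+\omega^2)|\chi_n''|+|\omega\chi_n'|\le C(1+\omega^2)^{-1}.$$
Letting $n\to\infty$ and applying Gronwall's inequality gives $\int Z^+(1+\omega^2)^{-1}d\omega=0$. ∎

Our solution has $U(0,\cdot)=1$. We compare it with the stationary solutions $1/P_*$ and with its own time shifts, which start below $1$ by (9). This gives
$$1/P_*\le U\le1,\qquad U\text{ is nonincreasing in }\tau. \tag{14}$$
For $\kappa\ge1$ the function $\kappa U(\tau,\kappa\omega)$ also solves (13), so it dominates $U$. Therefore
$$w/w_y=\omega U\ \text{ is nondecreasing in }y. \tag{15}$$

By (12) and (14), $U$ solves a divergence-form equation that is parabolic on bounded $\omega$-intervals, uniformly in time. The De Giorgi–Nash estimate shows that the monotone convergence $U(\tau,\cdot)\to U_\infty$ is locally uniform. The limit is stationary, so for some constant $\tilde c$,
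$$\partial_\omega [H(\omega,1/U_\infty)]+k\omega U_\infty=\tilde c .$$
Since $H_P>0$, the function $U_\infty$ is $C^1$.

Solve $\varphi'=1/U_\infty(\varphi)$ with $\varphi(0)=0$. By (11) and (14) the solution exists on $\mathbb R$. The ratio $\varrho=\varphi/\varphi'$ satisfies
$$\varrho'=\frac{2[\Delta(\varrho)+(c-\tilde c)\varrho]}{A(\varrho)},\qquad\varrho(0)=0 .$$

If $\tilde c<c$, the right side is at least $(1+\varrho^2)/C$ for $\varrho\ge0$. Then $\varrho$ blows up, which is impossible. If $\tilde c>c$, the right side has a zero in $(0,\rho_*)$, and $\varrho$ stays below it. This contradicts $\varrho\ge\varphi/P_*(\varphi)\to\rho_*$.

Thus $\tilde c=c$ and $\varrho=R$, so $\varphi$ is a multiple of $\phi$. Since (11) and (14) give $\varphi'(-\infty)=1$, we have $\varphi=\phi$.

Finally, $Y(\tau,\omega)+s(\tau)=\int_0^\omega U$. Testing (12) against a smooth bump $\chi$ of integral one gives $\frac d{d\tau}\int Y\chi\to-c$. We arrive at the next result.

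**Theorem 3.2** *Under Assumption 2.1, as $\tau\to\infty$,*
$$s(\tau)/\tau\to c,\qquad w(\tau,-s(\tau)+\cdot)\to\phi\quad\text{in }C^1_{\rm loc}(\mathbb R).$$
*Moreover, $w(\tau,-s(\tau)+z)\le\phi(z)$ for $z\ge0$. The slope $q(\tau)=w_y(\tau,-s(\tau))$ is nondecreasing, starts at $1$, and tends to*
$$q_*=\phi'(0)=\exp\int_{-\infty}^0\frac{c-N(\rho)}{\Delta(\rho)}\,d\rho. \tag{16}$$

### 3.3 Position of the Front

This subsection proves the main result.

**Theorem 3.3** *Under Assumptions 2.1 and 2.2 there is a constant $s_\infty$ such that*
$$s(\tau)=c\tau-\frac{3}{2-k_F/k}\,\rho_*\log\tau+s_\infty+o(1),\qquad\tau\to\infty. \tag{17}$$

**Step 1: change of variables.** In this subsection $t=A_*\tau$ denotes rescaled time to go. Put
$$z=y+c\tau,\qquad g(t)=c\tau-s(\tau).$$
On $\{z>g(t)\}$ let $p=(e^{-\lambda z}w)^\beta$ and $\Phi=\log p$. Equation (8) becomes
$$\mathcal R[\Phi]:=\Phi_t-\tfrac12a(\Phi_z)\Phi_{zz}-Q(\Phi_z)=0, \tag{18}$$
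where, for $\ell>-\beta\lambda$ and $\xi=\lambda+\ell/\beta$,
$$a(\ell)=A(1/\xi)/A_*,\qquad Q(\ell)=\beta\xi^2\Delta(1/\xi)/A_* .$$

By (15), $\Phi$ is concave in $z$. The function $a$ is positive and bounded, and (6) gives $Q(\ell)\ge\ell^2/4$. Near $\rho_*$, Assumption 2.2 gives $\Delta(\rho)=\beta k(\rho-\rho_*)^2$. Hence there is $\ell_0\in(0,\beta\lambda)$ such that
$$Q(\ell)=\tfrac12\ell^2,\qquad|a(\ell)-1|\le C|\ell|\qquad\text{for }|\ell|\le\ell_0. \tag{19}$$
The exponent $\beta$ was chosen to obtain (19), which makes $p$ an approximate solution of the heat equation.

We shall use first-contact arguments. A smooth function with $\mathcal R>0$ that lies above $\Phi$ cannot first touch it at an interior point. Nor can one with $\mathcal R<0$ that lies below.

As a first application, compare $\Phi$ with $C_0-\mu z+(\mu^2/2+\delta)t$, where $\mu\in[0,\ell_0]$ and $\delta>0$. Initially $\Phi=\beta\log z-\beta\lambda z$, so one constant $C_0$ serves for all $\mu$. On bounded time intervals, $\Phi$ minus this function tends to $-\infty$ at both ends, because $w$ grows linearly. Letting $\delta\downarrow0$ gives
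$$\Phi(t,z)\le C_0-\mu z+\tfrac12\mu^2t,\qquad0\le\mu\le\ell_0. \tag{20}$$

**Step 2: two barriers.** Let $\Psi(t,\zeta)=\zeta t^{-3/2}e^{-\zeta^2/2t}$, which solves $\Psi_t=\frac12\Psi_{\zeta\zeta}$. For each sign, and for constants $z_\pm$ and $M_\pm>0$ to be chosen, put
$$\zeta=z-z_\pm-\gamma\log t,\qquad x=\zeta/\sqrt t,$$
$$\Phi^\pm=\log M_\pm+\log\Psi(t,\zeta)\pm\Xi,\qquad\Xi=t^{-1/4}(x^{-1/2}-28+x^3).$$

Consider any $\tilde\Phi=\text{const}+\log\Psi(t,\zeta)+E(t,\zeta)$, and write $\ell=\tilde\Phi_\zeta$. Wherever $|\ell|\le\ell_0$,
$$\mathcal R[\tilde\Phi]=\mathcal LE-\tfrac12E_\zeta^2-\frac\gamma t\ell-\tfrac12(a(\ell)-1)\tilde\Phi_{\zeta\zeta}, \tag{21}$$
where $\mathcal L=\partial_t-\frac12\partial_{\zeta\zeta}-(1/\zeta-\zeta/t)\partial_\zeta$. Direct differentiation gives
$$\mathcal L(t^{-\nu}x^n)=t^{-\nu-1}\big[(\tfrac n2-\nu)x^n-\tfrac{n(n+1)}2x^{n-2}\big]. \tag{22}$$
Using $\frac12x^{-1/2}\le\frac1{16}x^{-5/2}+1$ and $6x\le x^3+6$, we find
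$$\mathcal L\Xi=t^{-5/4}\big[\tfrac18x^{-5/2}-\tfrac12x^{-1/2}+7+\tfrac54x^3-6x\big]\ge\frac J{16},\qquad J:=t^{-5/4}(x^{-5/2}+x^3).$$

For $E=\pm\Xi$ and $\zeta,t\ge1$,
$$|\ell|\le Ct^{-1/2}(x^{-1}+x^2),\qquad|\tilde\Phi_{\zeta\zeta}|\le Ct^{-1}(x^{-2}+x). \tag{23}$$
So the last two terms of (21) are $O(t^{-3/2}(x^{-3}+x^3))$, which is $O(\zeta^{-1/2}+t^{-1/4})J$. If also $\zeta\le t^{2/3}$, then
$$\Xi_\zeta^2=O(\zeta^{-1/2}+t^{-1/12})J,\qquad\ell=O(\zeta^{-1}+t^{-1/3}).$$

Fix $L$ large and then $t_0$ large. For $t\ge t_0$ these estimates give

- $\mathcal R[\Phi^+]>0$ and $|\ell|\le\ell_0$ on $L\le\zeta\le t^{2/3}$;
- $\mathcal R[\Phi^-]<0$ at all points with $\zeta\ge L$ and $|\ell|\le\ell_0$.

For $\Phi^-$ we have $\ell=\zeta^{-1}-\zeta/t+\frac12\zeta^{-3/2}-3\zeta^2t^{-7/4}\le\ell_0$. The only other case possible at an interior contact point is therefore $-\beta\lambda<\ell<-\ell_0$. In that case $\zeta$ is of order $t^{7/8}$, so $\Phi^-_t$ and $\Phi^-_{zz}$ are $O(t^{-1/8})$, while $Q(\ell)\ge\ell_0^2/4$. Hence $\mathcal R[\Phi^-]<0$ there as well.

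Step 5 will need a variant of $\Phi^+$. For $D\ge1$ and $t_1\ge t_0$ let
$$\Theta=D\,\frac{t_1}t\,(1-x^2)\qquad\text{on }\ t\ge t_1,\quad L\le\zeta\le\sqrt{t/(2D)}. \tag{24}$$
By (22), $\mathcal L\Theta=2Dt_1/t^2\ge\Theta_\zeta^2$ on this region. Also $|\Theta_\zeta|\le\zeta^{-1}$ and $|\Theta_{\zeta\zeta}|\le\zeta^{-2}$. Thus the bounds above on $\ell$ and $\tilde\Phi_{\zeta\zeta}$ persist for $E=\Xi+\Theta$, with constants independent of $D$ and $t_1$. Since $\frac12E_\zeta^2\le\Xi_\zeta^2+\Theta_\zeta^2$, we may choose $L,t_0$ so that $\mathcal R[\Phi^++\Theta]>0$ and $|\ell|\le\ell_0$ on every region (24).

**Step 3: boundary conditions.** Write $M_\pm=\Lambda_\pm e^{-\beta\lambda z_\pm}$ and $w^\pm=e^{\lambda z+\Phi^\pm/\beta}$. Since $\beta\lambda\gamma=3/2$,
$$\beta\log w^\pm=\log\Lambda_\pm+\beta\lambda\zeta+\log\zeta-\frac{\zeta^2}{2t}\pm\Xi. \tag{25}$$
On $\zeta=L$, the ratio $w^\pm/\Lambda_\pm^{1/\beta}$ thus stays between positive constants for $t\ge t_0$.

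*Left boundary.* Choose $\Lambda_+$ so small that $2\lambda e^2w^+<1$ on $\zeta=L$. A first contact of $w$ with $w^+$ there would give $w_y\le w^+_y\le2\lambda w^+<1$, contrary to (9).

For $t_0$ large, $\Phi^-_\zeta\ge1/(2L)$ on $\zeta=L$. A first contact with $w^-$ there would give $w_y\ge(\lambda+1/(2\beta L))\,w$. For large $\Lambda_-$ this is incompatible with $w_y\le P_*(w)$ and (11). Fix such $\Lambda_\pm$.

*Right boundary.* On $\zeta=t^{2/3}$ use (20) with $\mu=t^{-1/3}$. For $z_+\le0$ it gives, wherever $w>0$,
$$\beta\log w\le C_0+\beta\lambda\zeta-\frac{\zeta^2}{2t}+\tfrac32\log t+(\beta\lambda-\ell_0)z_+ .$$
Here $\Xi\ge t^{1/4}-28$. By (25), $w<w^+$ on this boundary for all $t\geq t_0$ once $z_+$ is sufficiently negative. The lower barrier needs no right boundary, because $w^-\to0$ and $w\to\infty$ as $\zeta\to\infty$, locally uniformly in $t$.

*Initial time.* The right side of (25) does not involve $z_\pm$, and $w\to\pm\infty$ as $y\to\pm\infty$. So the strict orderings hold at $t_0$ when $-z_+$ and $z_-$ are large.

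We conclude that, for $t\ge t_0$,
$$w<w^+\ \text{ on }L\le\zeta\le t^{2/3},\qquad w>w^-\ \text{ on }\zeta\ge L.$$
Evaluating at $\zeta=L$ and using $w_y\ge1$ gives
$$g(t)=\gamma\log t+O(1). \tag{26}$$
The two barriers also give
$$\Phi(t,z)=\log\Psi(t,z)+O(1)\qquad\text{for }t^{1/3}\le z\le t^{7/12}. \tag{27}$$

**Step 4: the diffusive scale.** We show that, for some $M>0$,
$$p(t,z)/\Psi(t,z)\to M\quad\text{uniformly for }z/\sqrt t\text{ in compact subsets of }(0,\infty). \tag{28}$$

By concavity, $\Phi_z$ lies between the slopes of the chords over $[z,2z]$ and $[z/2,z]$. Hence (27) gives
$$|\Phi_z|\le C(1/z+z/t)\qquad\text{for }2t^{1/3}\le z\le\tfrac12t^{7/12}.$$
For large $t$, (19) applies in this range, and
$$p_t=\tfrac12p_{zz}+p\,\partial_z[\mathcal E(\Phi_z)],\qquad\mathcal E(\ell):=\tfrac12\int_0^\ell(a-1)=O(\ell^2). \tag{29}$$

Take smooth cutoffs $\chi_1$, rising from $0$ to $1$ on $[2,3]$, and $\chi_2$, falling from $1$ to $0$ on $[\frac14,\frac12]$. Let
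$$\chi=z\,\chi_1(z/t^{1/3})\,\chi_2(z/t^{7/12}),\qquad I(t)=\int p\chi\,dz.$$
Then
$$I'=\int p\,(\chi_t+\tfrac12\chi_{zz})\,dz-\int p\,\mathcal E(\Phi_z)(\chi_z+\chi\Phi_z)\,dz .$$
We have $p\le C\Psi$ on the support of $\chi$. In the first integral, the inner cutoff contributes $O(t^{-7/6})$, and the outer one contributes less than any power of $1/t$. The second integral is at most
$$C\int_{t^{1/3}}^\infty\Psi\,(1/z+z/t)^2(1+z^2/t)\,dz=O(t^{-3/2}\log t)$$
in absolute value. So $I(t)$ has a limit $I_\infty$, which is positive by (27).

Now consider $p_n(t,z)=n\,p(nt,\sqrt n\,z)$ for real $n\to\infty$. On compact subsets of $(0,\infty)^2$ these functions are uniformly bounded and uniformly Lipschitz in $z$. By (29),
$$(\partial_t-\tfrac12\partial_{zz})p_n=\partial_z\,O(n^{-1/2})+O(n^{-1/2}),$$
so they are equicontinuous in $t$ as well. Any subsequential limit $p_\infty$ solves the heat equation and satisfies
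$$0\le p_\infty\le C\Psi,\qquad\int_0^\infty z\,p_\infty(t,z)\,dz=I_\infty.$$

Represent $p_\infty(t,\cdot)$ by the Dirichlet heat kernel of the half-line acting on $p_\infty(t',\cdot)$. As $t'\downarrow0$, the measure $z\,p_\infty(t',z)\,dz$ tends to $I_\infty\delta_0$. Hence $p_\infty=\sqrt{2/\pi}\,I_\infty\Psi$, which proves (28).

**Step 5: matching with the wave.** Let $p_*(y)=(e^{-\lambda y}\phi(y))^\beta$ for $y>0$. Its logarithm is a stationary solution of (18), with derivative $\ell_*=\beta(1/R-\lambda)\downarrow0$. For large $y$, (19) gives
$$(1/\ell_*)'=1/a(\ell_*)=1+O(\ell_*).$$
Hence $1/\ell_*=y+O(\log y)$, and so $p_*(y)\sim M_*y$ for some $M_*>0$.

Put $K(t)=M_*t^{3/2}e^{-\beta\lambda g(t)}$. It remains to show that $K(t)\to M$.

By Theorem 3.2, $p(t,z)\le e^{-\beta\lambda g}p_*(z-g)$. Take $z=\delta\sqrt t$ and use (26) and (28). This gives $\liminf K\ge Me^{-\delta^2/2}$ for every $\delta>0$, so $\liminf K\ge M$.

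For the opposite bound, fix $\tilde M>M$ and let $\zeta=z-z_+-\gamma\log t$. We claim that, as $t\to\infty$,
$$t^{3/2}p\le(\tilde M+o(1))\,\zeta\,e^{\zeta^{-1/2}}\quad\text{uniformly for bounded }\zeta\ge L. \tag{30}$$
If $\tilde M\ge M_+$, this follows from Step 3. Otherwise take $D=1+\log(M_+/\tilde M)$. On the region (24), consider
$$\tilde\Phi=\log\tilde M+\log\Psi(t,\zeta)+\Xi+\Theta=\Phi^++1-D+\Theta .$$
This is a strict supersolution by Step 2. We check the three parts of the boundary.

- At $t=t_1$ it exceeds $\Phi^+$, because $Dx^2\le\frac12$.
- It never exceeds $\Phi^++1$, and $e^{1/\beta}\le e^2$. So the choice of $\Lambda_+$ again excludes contact on $\zeta=L$.
- On $\zeta=\sqrt{t/(2D)}$ we have $\Theta\ge0$ and $\Xi\to0$. By (28), $\tilde\Phi>\Phi$ there if $t_1$ is large.

Thus $\Phi<\tilde\Phi$ wherever $\Phi$ is defined in this region, and (30) follows.

Apply (30) at $z=g(t)+y$ with $y$ fixed and large. By (26), $|\zeta-y|\le C$ with $C$ independent of $y$. By Theorem 3.2, $p=e^{-\beta\lambda g}(p_*(y)+o(1))$ there. Hence
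$$\frac{p_*(y)}{M_*}\limsup_{t\to\infty}K(t)\le\tilde M\,(y+C)\,e^{(y-C)^{-1/2}} .$$
Letting $y\to\infty$ and then $\tilde M\downarrow M$ gives $\limsup K\le M$. Therefore
$$g(t)=\gamma\log t+(\beta\lambda)^{-1}\log(M_*/M)+o(1),$$
which is (17). ∎

## 4 Efficient Strategies and Efficient Frontier

### 4.1 An Optimal Strategy

Let $t$ be calendar time again, and write $G=X(T)-X_0$. For $y\in\mathbb R$, the optimal strategy for (4) is
$$u^y(t,X)=\hat u\Big(\frac w{w_y}\big(T-t,\;y+X-X_0\big)\Big). \tag{31}$$
Denote its gain by $G^y$. The inequality $v(T,y+\delta)\le\frac12\mathbb E(y+\delta+G^y)^2$ is an equality at $\delta=0$. Differentiating there gives
$$\mathbb EG^y=v_y(T,y)-y,\qquad\operatorname{Var}G^y=2v(T,y)-v_y(T,y)^2. \tag{32}$$

Since $u^y$ minimizes $\mathbb E(y+G)^2$, it minimizes the variance among strategies with the same mean. That mean is continuous in $y$ and equals $s(T)$ at $y=-s(T)$. By (9) it tends to $\infty$ as $y\to-\infty$.

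Furthermore, every admissible strategy satisfies
$$\operatorname{Var}G\ge2v(T,-\mathbb EG)\ge2v(T,-s(T)),$$
with equality throughout exactly for $u^{-s(T)}$. This proves the following.

**Theorem 4.1** *Under Assumption 2.1, the unique minimum-variance strategy is (31) with $y=-s(T)$, and its expected gain is $s(T)$. For every $d\ge s(T)$, problem (3) is solved by (31) with $y$ chosen so that $v_y(T,y)-y=d$.*

### 4.2 Efficient Frontier

Along the front, (7) gives $\frac d{d\tau}2v(\tau,-s(\tau))=A(0)e^{-k\tau}q(\tau)$. This determines the minimum variance.

Next take $y=-s(T)+z$ in (32), and write $w_T(z)=w(T,-s(T)+z)$. The corresponding mean $d$ satisfies
$$d-s(T)=-z+e^{-kT}w_T(z),$$
$$e^{kT}\big[\mathcal V_T(d)-\mathcal V_T(s(T))\big]=2\int_0^zw_T-e^{-kT}w_T(z)^2 .$$
By Theorem 3.2 and the intermediate value theorem, for $x$ in a bounded set and $T$ large, the mean $s(T)+x$ is attained at some $z=-x+o(1)$. We obtain the shape of the frontier.

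**Theorem 4.2** *Under Assumption 2.1, the minimum variance is*
$$\mathcal V_T(s(T))=A(0)\int_0^Te^{-k\tau}q(\tau)\,d\tau\le\frac{q_*A(0)}k .$$
*Moreover, locally uniformly in $x\in\mathbb R$,*
$$\lim_{T\to\infty}e^{kT}\big[\mathcal V_T(s(T)+x)-\mathcal V_T(s(T))\big]=2\int_0^{-x}\phi(z)\,dz. \tag{33}$$
*If Assumption 2.2 also holds, the vertex $s(T)$ has the expansion (17).*

**Remark 4.1** Without the cash flow, the frontier of [14] is $d^2/(e^{kT}-1)$, and the corresponding limit is $x^2$. The right side of (33) is asymptotic to $x^2$ as $x\to+\infty$, but to $q_*x^2$ as $x\to0$.

**Remark 4.2** If short sales are allowed, the value function is $\frac12e^{-\|\theta\|^2\tau}(y-\theta^\top\eta\,\tau)^2$ plus a function of $\tau$. The minimum-variance gain is then $-\theta^\top\eta\,T$. This is the expected return on the hedge, and it vanishes for $\eta=0$.

**Remark 4.3** Multiplying $(\varepsilon,\eta)$ by $\delta>0$ multiplies $s$ by $\delta$, as one sees by scaling (2). On every horizon, the displacement of the curve of [14] is therefore exactly proportional to the size of the noise.

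## 5 Examples

**An independent cash flow.** Let $\eta=0$, in any market. Then
$$\hat u(\rho)=\rho^-(\sigma^\top)^{-1}\bar\theta,\qquad A=\varepsilon^2+k(\rho^-)^2,\qquad N=k\rho^+ .$$
Problem (5) has $u_*=0$, $c=\varepsilon\sqrt{2k}$ and $\rho_*=\varepsilon/\sqrt{2k}$. The only corner is $0$. Both assumptions hold, and (17) reduces to (1).

Formula (16) gives
$$q_*=\exp\int_0^\infty\frac{2\sqrt2\,d\alpha}{1+2\sqrt2\,\alpha+\alpha^2}=(1+\sqrt2)^{2\sqrt2}\approx12.1 .$$
At its vertex, the limiting frontier is thus about twelve times as curved as that of [14]. This factor depends neither on the market nor on $\varepsilon$.

**One stock.** Let $m=1$ and $\sigma>0$, so that $k=\theta^2$ and $\hat u(\rho)=(-\rho\theta-\eta)^+/\sigma$. Problem (5) is solved by $\sigma u_*=(-\varepsilon-\eta)^+$. Assumption 2.2 fails only at $\eta=-\varepsilon$, where the correlation between the cash flow and the stock is $-1/\sqrt2$. Otherwise Theorem 3.3 gives
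$$s(T)=\begin{cases}\theta\sqrt{2(\varepsilon^2+\eta^2)}\;T-\dfrac32\,\dfrac{\sqrt{\varepsilon^2+\eta^2}}{\sqrt2\,\theta}\log T+s_\infty+o(1),&\eta>-\varepsilon,\\[3mm]
\theta(\varepsilon-\eta)\,T-3\,\dfrac\varepsilon\theta\log T+s_\infty+o(1),&\eta<-\varepsilon.\end{cases}$$
The speed is continuous at the threshold, but the logarithmic term doubles.

In the second case the hedge is a long position, which the constraint permits. Even so, the expected gain exceeds that of Remark 4.2 by $\theta\varepsilon T$ to leading order.

**Two stocks.** Let $\sigma$ be the identity matrix and $\eta=(-\varepsilon,0)^\top$. Then $k=\theta_1^2+\theta_2^2$, and $\rho_*=\varepsilon/\sqrt{2k-\theta_1^2}$ lies strictly between the corners $0$ and $\varepsilon/\theta_1$. Hence $F=\{1\}$, and the factor in (17) is $3/(2-\theta_1^2/k)$. It takes every value in $(3/2,3)$ as $\theta$ varies.

## 6 Conclusion

An unhedgeable cash flow couples the two Riccati regimes of the no-shorting problem. Under Assumption 2.1 the result is a travelling wave, whose position and shape describe the efficient frontier near its vertex at long horizons. Under Assumption 2.2 as well, the speed and the logarithmic delay can both be read off the static problem (5).

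Several questions remain open. At a corner we have obtained the speed and the profile, but not the logarithmic term. We have no closed form for $s_\infty$. Markets violating Assumption 2.1 are not covered. Nor are time-dependent coefficients, which include a cash flow of constant nominal volatility when $r>0$.

## Appendix

### Convex analysis

**Lemma A.1**

*(i) $\hat u$ is continuous and piecewise affine with finitely many pieces, and it vanishes for large $\rho$. Moreover $h'=B\hat u$, and between corners $h''=-k_F$ with $0\le k_F\le\|\theta\|^2$.*

*(ii) $k>0$, $h''=-k$ near $-\infty$, and $A(\rho)\sim k\rho^2$ as $\rho\to-\infty$.*

*(iii) Assumption 2.1 holds if $\eta=0$ or if $(\sigma\sigma^\top)^{-1}B^\top\ge0$.*

*Proof.* (i) Let $\Pi$ be the projection onto the cone $\sigma^\top\mathbb R^m_+$. Completing the square gives $\sigma^\top\hat u(\rho)=\Pi(-\rho\theta-\eta)$. Thus $\hat u$ is continuous, and $h'=B\hat u$ by the envelope theorem.

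By the Kuhn–Tucker conditions, the values of $\rho$ with a given support $F$ form an interval. On that interval
$$\hat u_F=-[(\sigma\sigma^\top)_{FF}]^{-1}\big(\rho B_F^\top+(\sigma\eta)_F\big).$$
The support is empty once $\rho B^\top+\sigma\eta\ge0$. Finally, $k_F$ is the squared length of the projection of $\theta$ onto the span of the rows of $\sigma$ indexed by $F$.

(ii) The polar cone is $-\sigma^{-1}\mathbb R^m_+$. It does not contain $\theta$, since $\sigma\theta=B^\top>0$. Moreau's decomposition (a vector is the orthogonal sum of its projections onto a closed convex cone and its polar) gives $\Pi\theta=\bar\theta\ne0$ and $\theta^\top\bar\theta=k$. As $\rho\to-\infty$, we have $\sigma^\top\hat u(\rho)/|\rho|\to\bar\theta$. Hence $A/\rho^2\to k$ and $h'/|\rho|\to k$, and $h'$ is eventually affine.

(iii) If $\eta=0$, then $h'=k\rho^-$. In the second case $\theta$ belongs to the cone, so $k=\|\theta\|^2\ge k_F$. ∎

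### Parabolic equations

We use the following linear theory from [13, Chapters III and IV]; see also [4] for the half-line heat kernel. Consider
$$Z_\tau=(\alpha Z_y+\alpha_1Z+f)_y+\alpha_2Z_y+\alpha_3Z,$$
with bounded measurable coefficients and $\alpha$ bounded below by a positive constant.

- Bounded weak solutions obey the comparison principle.
- They satisfy an $L^2$ estimate for $Z_y$ and the De Giorgi–Nash Hölder estimate, in the interior and up to parts of the parabolic boundary carrying constant data. The constants depend only on the domain, the coefficient bounds and $\sup|Z|$.
- If $f=0$, then $Z^+$ is a weak subsolution.

For nondivergence equations with Hölder coefficients, we use the Schauder estimates and the solvability of the Neumann problem.

**Lemma A.2** *Under Assumption 2.1, equation (8) has a solution in $C^{1,2}([0,\infty)\times\mathbb R)$ satisfying (9).*

*Proof.* Put $\tilde P=\max(P,1)$ and, for large $n$,
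$$A_n(\omega,P)=\min\{A(\omega/\tilde P),n\},\qquad\Gamma(\omega,P)=\tilde P\,N(\omega/\tilde P).$$
The function $N$ is piecewise affine with slopes in $[0,k]$. Hence $\Gamma$ is globally Lipschitz and $0\le\Gamma_\omega\le k$. Let $C_1=1+\frac12A(1)+N(1)$. On $[0,n/(2C_1)]\times[-n,n]$ consider
$$w_\tau=\tfrac12A_n(w,w_y)w_{yy}+\Gamma(w,w_y),\qquad w(0,y)=y,\qquad w_y(\tau,\pm n)=1. \tag{34}$$

*Solving (34).* Freeze $A_n$ at a function $\tilde w$ such that $\tilde w$ and $\tilde w_y$ are Hölder continuous. The resulting semilinear problem has a unique classical solution, by the linear theory and Picard iteration. Its derivative $Z=w_y$ equals $1$ on the parabolic boundary and weakly solves
$$Z_\tau=\tfrac12(A_nZ_y)_y+\alpha_2Z_y+\alpha_3Z,\qquad|\alpha_2|\le C,\quad0\le\alpha_3\le k .$$
Comparison gives $1\le w_y\le e^{k\tau}$, and the maximum principle applied to $w-y$ then bounds $w$.

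The estimates above bound a Hölder norm of $w_y$ and the $L^2$ norm of $w_{yy}$. They therefore bound the $L^2$ norm of $w_\tau$, and with it a Hölder norm of $w$. None of these bounds depends on $\tilde w$. Schauder's fixed point theorem, applied with a smaller Hölder exponent, yields a solution of (34).

*Bounds independent of $n$.* Since $\Gamma(w,w_y)\ge N_0w_y$, the maximum principle gives $w\ge y+N_0\tau$.

We also have $w<e^{y+C_1\tau}$. The Neumann data exclude a first contact at $y=\pm n$. At an interior first contact $w=w_y\ge w_{yy}$, which would give $C_1\le\frac12A(1)+N(1)$, a contradiction.

*Passing to the limit.* On each compact set, $w$ and $w_y$ are now bounded uniformly in $n$, and the truncations are inactive for large $n$. The local versions of the preceding estimates, followed by the Schauder estimates, give a subsequence converging in $C^{1,2}_{\rm loc}$. Its limit solves (8) and satisfies (9). ∎

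## References

[1] J. Berestycki, S. Penington and O. Tough, Convergence and front position for an FKPP-type free boundary problem, arXiv:2511.23457.

[2] M. Bramson, Convergence of solutions of the Kolmogorov equation to travelling waves, *Mem. Amer. Math. Soc.* 44 (1983), no. 285.

[3] S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, *Math. Oper. Res.* 20 (1995), 937–958.

[4] J. R. Cannon, *The One-Dimensional Heat Equation*, Addison-Wesley, 1984.

[5] C. Czichowsky and M. Schweizer, Convex duality in mean-variance hedging under convex trading constraints, *Adv. Appl. Probab.* 44 (2012), 1084–1112.

[6] C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, *Ann. Appl. Probab.* 23 (2013), 764–810.

[7] R. A. Fisher, The wave of advance of advantageous genes, *Ann. Eugenics* 7 (1937), 355–369.

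[8] T. Giletti, Monostable pulled fronts and logarithmic drifts, arXiv:2105.12611.

[9] F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik, A short proof of the logarithmic Bramson correction in Fisher–KPP equations, *Netw. Heterog. Media* 8 (2013), 275–289.

[10] Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005), 444–466.

[11] A. N. Kolmogorov, I. G. Petrovskii and N. S. Piskunov, Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique, *Bull. Univ. État Moscou Sér. A* 1 (1937), 1–25.

[12] C. Labbé and A. J. Heunis, Convex duality in constrained mean-variance portfolio optimization, *Adv. Appl. Probab.* 39 (2007), 77–104.

[13] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

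[14] X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio selection with no-shorting constraints, *SIAM J. Control Optim.* 40 (2002), 1540–1555.

[15] H. Markowitz, Portfolio selection, *J. Finance* 7 (1952), 77–91.

[16] L. Miao and L. Bai, Stochastic linear–quadratic control with interval constraints, arXiv:2612.12381.

[17] J. Nolen, J.-M. Roquejoffre and L. Ryzhik, Convergence to a single wave in the Fisher–KPP equation, *Chin. Ann. Math. Ser. B* 38 (2017), 629–646.

[18] S. Xie, Z. Li and S. Wang, Continuous-time portfolio selection with liability: mean-variance model and stochastic LQ approach, *Insurance Math. Econom.* 42 (2008), 943–953.

[19] X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000), 19–33.
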